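# Learning Deep Latent Networks from Dynamics: Efficient Algorithms and the Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a continuous-time Bayesian network with hidden variables from one trajectory of its visible variables. This class contains the Glauber dynamics of deep Boltzmann machines and of asymmetric kinetic Ising models. Methods for the problem go back to [Nodelman, Shelton, Koller, UAI 2005], but they are heuristic. The provable algorithms for learning graphical models from dynamics recover only interactions among observed variables.

We give the first efficient algorithm that recovers the hidden part of such a network: the hidden variables, their state spaces, all edges, and all rates. For nondegenerate networks with bounded in-degree, $n$ visible variables and constant depth, it observes the process for time $O(\log n)$ and runs in time $O(n^2\log n)$. It needs no reversibility, rapid mixing, or parametric form for the rates. We also determine the cost of depth. With depth $L$ and nondegeneracy margin $\gamma$, observation time $(1/\gamma)^{2^{\Theta(L)}}\log n$ is both sufficient and necessary. The algorithm builds on the short cycle statistics of Gaitonde, Moitra, and Mossel, which we use recursively to simulate observations of hidden variables.

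## 1 Introduction

A continuous-time Bayesian network (CTBN) [NSK02] is a Markov process whose variables take finitely many values and change one at a time. Each variable $u$ has a set of parents $\mathrm{Pa}(u)$, and jumps from state $a$ to state $b$ at a rate

$$Q_u(a,b\mid x_{\mathrm{Pa}(u)})$$

determined by their current states. The parent graph may have cycles. Glauber and Metropolis dynamics, asynchronous stochastic neural networks, and noisy best-response dynamics all have this form.

When every variable is observed, such processes can often be learned efficiently. Bresler, Gamarnik, and Shah [BGS18] showed this for the Glauber dynamics of the Ising model. Gaitonde, Moitra, and Mossel extended it to higher-order interactions [GMM25a], and to Ising dynamics in which only the changes of state are seen [GMM25b].

In most applications, however, much of the system is hidden. Learning hidden units was the original purpose of the Boltzmann machine [AHS85]. For partially observed CTBNs, the available methods use expectation maximization or variational approximations and have no recovery guarantees [NSK05, LK18, LSK19]. The same is true for kinetic Ising models [DR13, TH14], where Dunn and Roudi identify the couplings between hidden units as the main source of instability. For independent samples, even one hidden layer is as hard as sparse parity with noise in the worst case. Bresler, Koehler, and Moitra [BKM19], who proved this, asked for classes of deep networks that admit provable algorithms.

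In this work, we solve the problem for nondegenerate sparse networks observed through their dynamics. The hidden variables may interact with each other, receive feedback from visible variables, and greatly outnumber them. We give an algorithm for every depth, and prove that its doubly exponential dependence on the depth is unavoidable.

### 1.1 Main Results

The process starts from an arbitrary configuration, and we observe $n$ visible variables during $[0,T]$. The *depth* of a variable is the length of a shortest directed path from it to a visible variable. Each variable has at most $d$ parents and $q$ states, and all rates lie in $[\gamma,1]$.

We need one further nondegeneracy condition. For a binary variable, it says that the product of its two flip rates takes $\gamma$-separated values on distinct configurations of its parents. For larger state spaces, the product of rates around any cycle of states may be used (Assumption 1). Outside a set of measure zero, every table of positive rates satisfies this for some $\gamma>0$.

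**Theorem 1.1** (Theorem 6.1, informal). *Suppose every variable has depth at most $L$. There is an algorithm that, with high probability, recovers the graph and the state spaces exactly and all rates to accuracy $\varepsilon$, up to renaming hidden variables and their states. It uses*

$$T=\big(\gamma^{-1}\log(1/\varepsilon)\big)^{K^{L+1}}\varepsilon^{-2}\log(2n)$$

*and runs in time $\gamma^{-K^{L+1}}\varepsilon^{-K}n^2\log(2n)$, where $K=K(d,q)$.*

The dependence on $n$ matches that of the structure learning algorithms for fully observed dynamics [BGS18, GMM25a, GMM25b]. If the network is deeper than $L$, the algorithm recovers its first $L$ layers at the same cost, however large the rest is.

**Corollary 1.2** (Corollary B.1, informal). *Boltzmann machines of bounded degree, width and depth with randomly perturbed weights and fields can be properly learned in polynomial time from the Glauber trajectory of their visible units. The weights need not be symmetric.*

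Our second main result is an information-theoretic lower bound of the same shape.

**Theorem 1.3** (Theorem 7.1, informal). *For small $\gamma$ and large $L$, recovering the graph requires $T\ge\gamma^{-2^{L/4}}\log(2n)$, even for binary variables with at most two parents. Given the graph, estimating the rates to accuracy $\varepsilon\le\gamma$ requires $T\ge\gamma^{-2^{L/4}}\varepsilon^{-2}\log(2n)$.*

Thus, for fixed $d,q\ge2$ and fixed small $\gamma$, the largest depth that can be learned in polynomial time is $\Theta(\log\log n)$.

We do not determine the base of the inner exponential, and our constant $K$ is large. The networks in the lower bound are not Boltzmann machines, so that subclass may admit a better dependence on depth.

### 1.2 Other Related Work

**Learning Graphical Models from Dynamics.** Our starting point is [GMM25b], which treats fully observed Ising models. We take three ideas from it. A short closed cycle of flips measures a product of rates. Concatenating cycles multiplies these products. Spacing the measurements in time gives both anticoncentration and martingale concentration. These ideas build on [BGS18, GMM25a]. The closest guarantee with hidden variables is in [GMM25a], which recovers the subgraph induced on the observed sites. Other provable results concern fully observed Ising and Gaussian models [GM24, SWMM26, TD26].

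**Latent Variables and I.I.D. Samples.** Hardness results appear in [BMV08, BKM19]. Algorithms that learn the visible distribution of ferromagnetic or norm-bounded models appear in [BKM19, GKK20]. Our observation model is different, and we make no claim about the i.i.d. problem.

**Hidden and Aggregated Markov Chains.** A function of a Markov chain usually does not determine its generator [Kie89, Lar98]. Identifiability is known in special cases [Ryd96, HJ25]. The canonical form of Bruno, Yang, and Pearson [BYP05] diagonalizes round trips between two observed classes, and resembles one step of our recursion. These results, like spectral algorithms for hidden Markov models [MR05, HKZ12], treat the hidden state as a single variable. Here that variable would have exponentially many values.

**Other Tools.** Locating the atoms of a distribution with a nonnegative polynomial is classical [Lin89]. Estimating time derivatives by polynomial interpolation is used in Hamiltonian learning [SMD+24]. We factor Hamming graphs by the method of Djoković and Winkler [Djo73, Win84].

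## 2 Technical Overview

### 2.1 Prior Work and Challenges

Suppose a visible spin $u$ flips twice within a very short window. Its parents have almost certainly stayed fixed. The probability of this event is therefore proportional to $g(x_{\mathrm{Pa}(u)})$, the product of the two flip rates. The configuration is now back where it began, so $2k$ flips measure $g^k$. In [GMM25b], such cycles are combined into a square that tests whether two observed sites interact.

This reasoning does not require the parents to be visible. If $g$ is injective, some polynomial in $g$ equals the indicator of any given parent configuration. However, reaching a grandparent appears to require watching a hidden parent flip twice, and we never see it flip at all.

> *Can we measure the cycles of a variable that is never observed?*

Filtering does not answer this question. A hidden variable typically changes after its children have made only $O(1)$ jumps, so its state cannot be tracked accurately.

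### 2.2 Simulating Observations of Hidden Variables

We treat the cycle identity as an identity between *operators*. Let $\mathcal G$ be the generator, and let $P_a$ be multiplication by $\mathbf 1\{x_u=a\}$. Then $P_+\mathcal GP_-\mathcal GP_++P_-\mathcal GP_+\mathcal GP_-$ is exactly multiplication by $g$. Hence multiplication by the indicator of a parent's state is a noncommutative polynomial in $\mathcal G,P_+,P_-$. This polynomial can be substituted back into the cycle identity, and the argument repeats at the parent.

The expectation of any such polynomial can be estimated from the visible trajectory. The coefficients depend on unknown rates, so we learn them one layer at a time. We first find the values of $g$, which give an unlabelled set of parent configurations. We then find which configurations are one jump apart. The resulting graph is a product of cliques, and its factors are the individual parents. Finally, a squared difference tests whether two variables found along different paths are the same.

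### 2.3 The Cost of Depth

Each layer multiplies the degree of our polynomials by a constant, and estimation is exponentially costly in the degree. To show that this is inherent, we construct spins $a,b$ with a common parent $v$ such that the drift of $f=2a+b$ does not involve $v$, while the drift of $f^2$ does. As in secret sharing, two readings of $f$ are needed for one reading of $v$. After stacking $k$ such gadgets, any $2^k-1$ readings of the visible spin are uninformative about the rates at the far end. A regeneration argument shows that so many readings rarely occur before the hidden state is forgotten.

## 3 Preliminaries

**Notation.** We write $x^{u\mapsto b}$ for the configuration $x$ with coordinate $u$ set to $b$. Logarithms are natural. Constants $C,C_0,C_1,\dots$ and those hidden by $O(\cdot)$ depend only on $d$ and $q$. Arithmetic on reals and look-ups of a visible state at a given time have unit cost.

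### 3.1 Continuous-Time Bayesian Networks

A CTBN has a finite node set $U$, state spaces $\Sigma_u$, and parent sets $\mathrm{Pa}(u)\subseteq U\setminus\{u\}$. Let $\Omega_u=\prod_{w\in\mathrm{Pa}(u)}\Sigma_w$, which is a single point if $u$ has no parents. The process $(X^t)_{t\ge0}$ has generator $\mathcal G=\sum_u\mathcal G_u$, where

$$\mathcal G_uf(x)=\sum_{b\ne x_u}Q_u(x_u,b\mid x_{\mathrm{Pa}(u)})\big(f(x^{u\mapsto b})-f(x)\big).$$

The learner knows a set $V\subseteq U$ of $n$ visible nodes and their state spaces, and observes $(X^t_V)_{t\le T}$. Let $U_\ell$ be the set of nodes of depth at most $\ell$.

A *cycle* at $u$ is a sequence $\sigma=(a_1,\dots,a_k)$ of $k\ge2$ distinct states. Its *weight* at $c\in\Omega_u$ is $Q_u(\sigma\mid c)=\prod_{i=1}^kQ_u(a_i,a_{i+1}\mid c)$, where $a_{k+1}=a_1$.

**Assumption 1.** The following hold for known $d\ge1$, $q\ge2$, $L\ge0$ and $0<\gamma\le1/2$.

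1. (Sparsity) Every node has $|\mathrm{Pa}(u)|\le d$ and $2\le|\Sigma_u|\le q$.
2. (Bounded Rates) All rates lie in $[\gamma,1]$.
3. (Cycle Separation) For every $u\in U_L$ and distinct $c,c'\in\Omega_u$, some cycle $\sigma$ has $|Q_u(\sigma\mid c)-Q_u(\sigma\mid c')|\ge\gamma$.

It would not suffice to assume only that every parent has an effect. Suppose a visible node depends on the XOR of two hidden bits that flip at constant rates $\rho_1$ and $\rho_2$. These bits are indistinguishable from one bit that flips at rate $\rho_1+\rho_2$.

**Definition 3.1.** An *$\varepsilon$-reconstruction to depth $L$* consists of the nodes of $U_{L+1}$ with their state spaces, the parent sets of all nodes in $U_L$, and the rates of all nodes in $U_L$ to additive error $\varepsilon$. Hidden nodes and their states may be renamed.

### 3.2 Probes

A *word* is a finite string in the letters $\mathsf G$ and $\mathsf P_{v,a}$, for $v\in V$ and $a\in\Sigma_v$. A *probe* $W$ is a formal real linear combination of words. Its degree is the maximum length of its words. Its norm $\|W\|$ is the sum of the absolute values of its coefficients, so $\|WW'\|\le\|W\|\|W'\|$.

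We obtain an operator $[W]$ by substituting $\mathcal G$ for $\mathsf G$, and multiplication by $\mathbf 1\{x_v=a\}$ for $\mathsf P_{v,a}$. We say $W$ *represents* a function $f$ if $[W]$ is multiplication by $f$. The *moment* of $W$ under a distribution $\mu$ is

$$\mathsf M(W)=\mathbb E_{x\sim\mu}\big[([W]\mathbf 1)(x)\big].$$

If $W$ represents $f$, then $\mathsf M(W)=\mathbb E_\mu f$.

Put $\kappa=(\gamma e^{-q})^{d+1}$. We call $\mu$ *spread* if every assignment to at most $d+1$ nodes has probability at least $\kappa$.

## 4 Anticoncentration and Moments of Dynamics

In this section, we show that one visible trajectory gives all low-degree moments under a single spread distribution. That distribution is random and unknown, but spreadness is all we will use.

**Lemma 4.1** (Anticoncentration). *From any initial configuration, the law of $X^1$ is spread.*

*Proof.* Give each pair $(u,b)$ an independent rate-one Poisson clock with uniform marks in $[0,1]$. When it rings, $u$ jumps to $b$ if $x_u\ne b$ and the mark is at most the current rate of that jump. This constructs the process.

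Fix a target state $z_u$. With probability at least $\gamma e^{-q}$, the only ring of $u$'s clocks in $[0,1]$ is a ring of $(u,z_u)$ with mark at most $\gamma$. In that case $X^1_u=z_u$. These events are independent across nodes. ∎

**Lemma 4.2** (Locality). *Let $A=2qd$. Every word $\omega$ of length $\ell$ satisfies $\|[\omega]\mathbf 1\|_\infty\le A^\ell\ell!$.*

*Proof.* We show by induction that $[\omega]\mathbf 1$ is a sum of functions, each depending on at most $d\ell$ coordinates, whose sup norms total at most $A^\ell\ell!$. Let $f$ be a summand. Multiplying by an indicator adds at most one coordinate and does not increase the norm. Applying $\mathcal G$ gives at most $d\ell$ nonzero terms $\mathcal G_uf$. Each has norm at most $2q\|f\|_\infty$ and at most $d$ new coordinates. ∎

**Proposition 4.3.** *Let $m\ge1$, $\eta\in(0,1/4]$ and $\beta\in(0,1)$. Put $\Lambda=(Cm\log(1/\eta))^{Cm}$, and let $T\ge\Lambda\eta^{-2}\log(2n/\beta)$ be an even integer. There are estimates $\widehat{\mathsf M}(\omega)$, each computable from $(X_V^t)_{t\le T}$ in time $\Lambda T$, with the following property. With probability at least $1-\beta$, there is a spread $\mu$ such that*

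$$|\widehat{\mathsf M}(\omega)-\mathsf M(\omega)|\le\eta\quad\text{for all words }\omega\text{ of length at most }m.$$

*Proof.* Set $\rho=1/(4Am)$ and $r=\lceil C'(m\log(2m)+\log(1/\eta))\rceil$. Take the points $t_0,\dots,t_r\in[0,\rho]$ and weights $g_0,\dots,g_r$ of Lemma A.1, and define $D=\sum_jg_je^{t_j\mathcal G}$. By that lemma,

$$D=\sum_{i\ge0}b_i\mathcal G^{i+1},\qquad b_0=1,\qquad b_1=\dots=b_{r-1}=0,\qquad|b_i|\le 2r^2\rho^i/i!.$$

Let $[\omega]_D$ be the operator obtained by substituting $D$ for $\mathsf G$. Expand each $D$, and group the terms by the total number $J$ of extra factors of $\mathcal G$. The term $J=0$ is $[\omega]$, and the terms with $0<J<r$ vanish. Lemma 4.2 and the bound $(m+J)!/J!\le2^{m+J}m!$ give

$$\|[\omega]_D\mathbf 1-[\omega]\mathbf 1\|_\infty\le(2r^2)^m\sum_{J\ge r}\frac{(m\rho)^J}{J!}A^{m+J}(m+J)!\le(4Ar^2)^m\,m!\,2^{1-r}\le\frac\eta2,\tag{1}$$

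provided $C'$ is large enough.

Next, replace each $\mathsf G$ in $\omega$ by a single operator $e^{t_j\mathcal G}$, and apply the result to $\mathbf 1$. By the Markov property, this is the probability of a visible event. The event is obtained by reading the word from left to right: wait for time $t_j$ at each $e^{t_j\mathcal G}$, and check that $X_v=a$ at each $\mathsf P_{v,a}$.

Let $Z_\omega(t)$ be the sum of the indicators of these events, started at time $t$ and weighted by the corresponding products of the $g_j$. It has at most $(r+1)^m$ terms and depends only on the visible trajectory in $[t,t+1]$. Writing $\mathcal F_t$ for the history of the full process, we have

$$\mathbb E[Z_\omega(t)\mid\mathcal F_t]=([\omega]_D\mathbf 1)(X^t),\qquad|Z_\omega(t)|\le\Gamma:=(8Amr^2)^m.$$

Define

$$\widehat{\mathsf M}(\omega)=\frac2T\sum_{i=0}^{T/2-1}Z_\omega(2i+1),\qquad\mu=\frac2T\sum_{i=0}^{T/2-1}\mathrm{Law}(X^{2i+1}\mid\mathcal F_{2i}).$$

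The distribution $\mu$ is spread by Lemma 4.1. The difference $\widehat{\mathsf M}(\omega)-\mathbb E_\mu[[\omega]_D\mathbf 1]$ is an average of $T/2$ martingale differences bounded by $2\Gamma$. By the Azuma–Hoeffding inequality, its absolute value exceeds $\eta/2$ with probability at most $2\exp(-T\eta^2/(64\Gamma^2))$. A union bound over the at most $(nq+2)^m$ words, together with (1), completes the proof. ∎

We extend $\widehat{\mathsf M}$ linearly to probes. The guarantee holds for all words at once, so probes may be chosen adaptively.

## 5 Short Cycles and Hidden Parents

We now show how to pass from a node to its parents. Sections 5.1 and 5.2 give exact identities, and Section 5.3 makes them algorithmic. Throughout, fix $u\in U_L$, and suppose that probes $P_a$ represent $\mathbf 1\{x_u=a\}$ for $a\in\Sigma_u$. The node $u$ may be hidden.

### 5.1 Cycle Probes

For a closed walk $\pi=(a_0,a_1,\dots,a_k=a_0)$ in $\Sigma_u$ whose consecutive states are distinct, put

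$$P_\pi=P_{a_0}\mathsf GP_{a_1}\mathsf G\cdots\mathsf GP_{a_k}.$$

The next lemma is an operator form of the flip sequence formula in [GMM25b].

**Lemma 5.1.** *The probe $P_\pi$ represents $\mathbf 1\{x_u=a_0\}\prod_{i=1}^kQ_u(a_{i-1},a_i\mid x_{\mathrm{Pa}(u)})$.*

*Proof.* Suppose $x_u=a\ne b$. Among $x$ and the configurations one jump away, only $x^{u\mapsto b}$ has $u$ in state $b$. Hence

$$[P_a\mathsf GP_b]f(x)=\mathbf 1\{x_u=a\}\,Q_u(a,b\mid x_{\mathrm{Pa}(u)})\,f(x^{u\mapsto b}).\tag{2}$$

Each $[P_a]$ is idempotent, so $[P_\pi]$ is a composition of operators of this form. None of them changes the parent coordinates. Since the walk is closed, $f$ is finally evaluated at $x$. ∎

We next remove the dependence on $x_u$. Let $\pi_a$ be a closed walk from $a$ that traverses every ordered pair of distinct states exactly once. It exists because the complete directed graph is Eulerian. For a cycle $\sigma$, obtain $\pi_{a,\sigma}$ by inserting $\sigma$ into $\pi_a$ at the first visit to the initial state of $\sigma$. Define

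$$S_\varnothing=\sum_aP_{\pi_a},\qquad S_\sigma=\sum_aP_{\pi_{a,\sigma}}.$$

By Lemma 5.1, these represent $s_\varnothing(x_{\mathrm{Pa}(u)})$ and $s_\sigma(x_{\mathrm{Pa}(u)})$, where

$$s_\varnothing(c)=\prod_{a\ne b}Q_u(a,b\mid c),\qquad s_\sigma(c)=s_\varnothing(c)\,Q_u(\sigma\mid c).$$

Collect the probes into a vector $S$, and their values into the *signature* $s(c)\in[0,1]^R$. Here $R=O(1)$.

**Lemma 5.2.** *Distinct $c,c'\in\Omega_u$ satisfy $\|s(c)-s(c')\|_2\ge\Delta:=\gamma^{q^2}$.*

*Proof.* Take $\sigma$ from Assumption 1. Then

$$\gamma^{q(q-1)+1}\le s_\varnothing(c)\,|Q_u(\sigma\mid c)-Q_u(\sigma\mid c')|\le|s_\sigma(c)-s_\sigma(c')|+|s_\varnothing(c)-s_\varnothing(c')|.$$

The right side is at most $2\|s(c)-s(c')\|_2$. Now use $\gamma\le1/2$ and $q\ge2$. ∎

### 5.2 From Cycles to Parents

For a list $Y$ of points in $\mathbb R^R$, let $F_Y(s)=\prod_{y\in Y}\|s-y\|_2^2$. The empty product is $1$. Substituting $S$, with the factors in any fixed order, gives a probe $F_Y(S)$ that represents $F_Y(s(x_{\mathrm{Pa}(u)}))$. For $c\in\Omega_u$, let $Y_c$ list the signatures of all other parent configurations, and define

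$$I_c=\frac{F_{Y_c}(S)}{F_{Y_c}(s(c))}.\tag{3}$$

The denominator is at least $\Delta^{2q^d}$.

**Lemma 5.3.** *Let $\mu$ be spread.*

1. *$I_c$ represents $\mathbf 1\{x_{\mathrm{Pa}(u)}=c\}$. Hence, for $w\in\mathrm{Pa}(u)$ and $e\in\Sigma_w$, the probe $\sum_{c:c_w=e}I_c$ represents $\mathbf 1\{x_w=e\}$.*
2. *Let $c\ne c'$. Then $\mathsf M(I_c\mathsf GI_{c'})\ge\kappa\gamma$ if $c$ and $c'$ differ in exactly one coordinate. Otherwise this moment is zero.*
3. *For $a\ne b$, we have $\mathsf M(I_cP_a)\ge\kappa$ and $Q_u(a,b\mid c)=\mathsf M(I_cP_a\mathsf GP_b)/\mathsf M(I_cP_a)$.*

*Proof.* The polynomial $F_{Y_c}$ vanishes at every signature except $s(c)$, which gives the first claim.

For the second, $[I_c\mathsf GI_{c'}]\mathbf 1(x)$ is $\mathbf 1\{x_{\mathrm{Pa}(u)}=c\}$ times the rate at which the parents jump to $c'$. This rate is at least $\gamma$ if one coordinate differs, and is zero otherwise.

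The third claim follows from (2) with $f=\mathbf 1$, and from spreadness. ∎

### 5.3 Expanding a Node from Noisy Moments

We first fix the sizes involved. Suppose each $P_a$ has degree at most $k\ge1$ and norm at most $\nu\ge1/\gamma$. Then there is a constant $C_0\ge2$ such that the following probes have degree at most $C_0k$ and norm at most $\nu^{C_0}$:

- all probes in Lemma 5.3;
- $F_Y(S)$ and the entries of $F_Y(S)S$, for every list $Y$ of at most $q^d$ points in $[0,1]^R$.

Indeed, each is built by $O(1)$ additions and multiplications, with scalars of size $\gamma^{-O(1)}$.

Call $(P_a)$ a *level-$\ell$ family* for $u$ if its members represent the indicators of the states of $u$, have degree at most $C_0^\ell$, and have norm at most $\gamma^{-C_0^\ell}$. Call $(\widehat P_a)$ a *$\delta$-approximate level-$\ell$ family* if it has the same degree bound and $\|\widehat P_a-P_a\|\le\delta$ for all $a$, for some level-$\ell$ family $(P_a)$. Set

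$$m=2C_0^{L+1},\qquad B=\max\{\gamma^{-C_0^{L+1}},\ 2A^mm!,\ 1/\kappa,\ 2/\Delta\}.\tag{4}$$

On the event of Proposition 4.3, Lemma 4.2 gives $|\widehat{\mathsf M}(\omega)|\le B$ for words of length at most $m$. Therefore probes of degree at most $m$ satisfy

$$|\widehat{\mathsf M}(\widehat W)-\mathsf M(W)|\le B\|\widehat W-W\|+\eta\|W\|.\tag{5}$$

Below, $Y-y$ denotes the list $Y$ with the entry $y$ removed.

**Algorithm 1:** $\mathrm{Expand}((\widehat P_a),\delta)$

1. Form $\widehat S$ from $(\widehat P_a)$ as in Section 5.1. Put $\tau=B^{C_1}\delta$.
2. Among nonempty lists of at most $q^d$ points of $\delta\mathbb Z^R\cap[0,1]^R$, find a shortest list $Y$ with $\widehat{\mathsf M}(F_Y(\widehat S))\le\tau$.
3. For each $y\in Y$, compute the vector $\widehat s_y=\widehat{\mathsf M}(F_{Y-y}(\widehat S)\widehat S)/\widehat{\mathsf M}(F_{Y-y}(\widehat S))$. Form $\widehat I_y$ by (3), using $\widehat S$ and these vectors.
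4. Join distinct $y,y'\in Y$ if $\widehat{\mathsf M}(\widehat I_y\mathsf G\widehat I_{y'})\ge\kappa\gamma/2$. Factor this graph by Lemma A.2. Each factor is a parent, and each $y$ becomes a configuration $(y_w)_w$ of these parents.
5. Return the probes $\sum_{y:y_w=e}\widehat I_y$ and the rates $\widehat{\mathsf M}(\widehat I_y\widehat P_a\mathsf G\widehat P_b)/\widehat{\mathsf M}(\widehat I_y\widehat P_a)$.

**Proposition 5.4.** *There are constants $C_1,C_2$ such that the following holds on the event of Proposition 4.3. Let $u\in U_L$, $\ell\le L$ and $\eta\le\delta\le B^{-C_2}$. Given a $\delta$-approximate level-$\ell$ family for $u$, Algorithm 1 returns one $B^{C_2}\delta$-approximate level-$(\ell+1)$ family for each parent of $u$, and no others. It also returns all rates of $u$ to error $B^{C_2}\delta$.*

*Proof.* We use the following consequence of submultiplicativity. Consider an expression built from probes and scalars of norm $B^{O(1)}$ by $O(1)$ additions, multiplications, and divisions by scalars of size at least $B^{-O(1)}$. Perturbing its inputs by $B^{O(1)}\delta$ changes it by $B^{O(1)}\delta$ in norm, provided $C_2$ is large enough that no denominator is halved. By (5), estimated moments are then accurate to $B^{O(1)}\delta$ as well. None of these implicit constants depends on $C_2$, which we choose last.

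*Finding the configurations.* Choose $C_1$ so that every list considered in Step 2 satisfies

$$|\widehat{\mathsf M}(F_Y(\widehat S))-\mathsf M(F_Y(S))|\le\tau/2,$$

and so that $R^{q^d}\delta^2\le\tau/2$. If $Y$ consists of the true signatures rounded down to the grid, then $F_Y(s(c))\le R^{q^d}\delta^2$ for every $c$. This list passes the test, so the chosen list has $|Y|\le|\Omega_u|$.

The chosen list has $\mathsf M(F_Y(S))\le2\tau$. Since $F_Y\ge0$ and $\mu$ is spread,

$$F_Y(s(c))\le2\tau/\kappa\qquad\text{for all }c\in\Omega_u.\tag{6}$$

For large $C_2$, the right side is less than $(\Delta/2)^{2q^d}$. Each $s(c)$ is therefore at distance less than $\Delta/2$ from some $y(c)\in Y$. By Lemma 5.2, $\|s(c')-y(c)\|_2>\Delta/2$ for $c'\ne c$. Thus $c\mapsto y(c)$ is injective, and hence is a bijection onto $Y$.

*Refining the signatures.* Let $y=y(c)$. These distance bounds and (6) give

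$$F_{Y-y}(s(c))\ge(\Delta/2)^{2q^d},\qquad F_{Y-y}(s(c'))\le\frac{8\tau}{\kappa\Delta^2}\quad\text{for }c'\ne c.$$

So $\mathsf M(F_{Y-y}(S))\ge\kappa(\Delta/2)^{2q^d}$. The ratio $\mathsf M(F_{Y-y}(S)S)/\mathsf M(F_{Y-y}(S))$ is a convex combination of signatures, and all but $B^{O(1)}\delta$ of its weight is on $s(c)$. It follows that $\|\widehat s_y-s(c)\|_2\le B^{O(1)}\delta$. Ordering the factors of $I_c$ as the algorithm does, we obtain

$$\|\widehat I_{y(c)}-I_c\|\le B^{O(1)}\delta.\tag{7}$$

*Recovering parents and rates.* By (5) and (7), the moments in Step 4 have error less than $\kappa\gamma/2$ when $C_2$ is large. Lemma 5.3(2) shows that the graph is exactly the Hamming graph on $\Omega_u$. Lemma A.2 then recovers its coordinates and their values, up to renaming.

By (7) and Lemma 5.3(1), the returned probes are within $B^{O(1)}\delta$ of level-$(\ell+1)$ families. They satisfy the same degree bound by construction. By Lemma 5.3(3), the returned rates have error $B^{O(1)}\delta$. Taking $C_2$ large enough proves the claim. ∎

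## 6 Final Algorithmic Guarantees

We now explore the network breadth first. A node may be reached from several children, so we must recognize repeated discoveries.

**Algorithm 2:** $\mathrm{LearnNetwork}(d,q,\gamma,L,\varepsilon,\beta)$

1. Take $m,B$ from (4). Put $\eta=\varepsilon B^{-C_2(L+1)-C_3}$ and $\delta_\ell=B^{C_2\ell}\eta$. Observe the process for the least time $T$ allowed by Proposition 4.3.
2. Store each $v\in V$ at level $0$, with the probes $\mathsf P_{v,a}$.
3. For $\ell=0,\dots,L$, run Algorithm 1 with $\delta_\ell$ on each node stored at level $\ell$. Process its returned parents one at a time:
   - Match a returned probe $\widehat P$ with a stored probe $\widehat P'$ if $\widehat{\mathsf M}((\widehat P-\widehat P')^2)\le\kappa/2$.
   - If the parent's probes have matches, identify the parent and its states with the matching ones. Otherwise store it as a new node at level $\ell+1$.
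4. Output the stored nodes, together with the parent sets and rates found.

**Theorem 6.1.** *There is a constant $K=K(d,q)$ such that the following holds under Assumption 1, for any initial configuration, $\varepsilon\in(0,1/4]$ and $\beta\in(0,1)$. Algorithm 2 observes the process for time*

$$T\le\big(\gamma^{-1}\log(1/\varepsilon)\big)^{K^{L+1}}\varepsilon^{-2}\log(2n/\beta).$$

*With probability at least $1-\beta$, it outputs an $\varepsilon$-reconstruction to depth $L$ in time $\gamma^{-K^{L+1}}\varepsilon^{-K}n^2\log(2n/\beta)$.*

*Proof.* Work on the event of Proposition 4.3.

We first check the matching test. Let $P$ and $P'$ represent $\mathbf 1\{x_w=e\}$ and $\mathbf 1\{x_{w'}=e'\}$. Then $\mathsf M((P-P')^2)$ is the probability that these indicators differ. It is zero if $(w,e)=(w',e')$. Otherwise some assignment to at most two nodes forces them to differ, so it is at least $\kappa$. For $\delta_{L+1}$-approximate families of level at most $L+1$, the estimation error is $B^{O(1)}\delta_{L+1}$ by (5). This is less than $\kappa/2$ for large $C_3$, so the test is correct.

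Next, we claim that the nodes stored at level $\ell$ are exactly those of depth $\ell$. Each is stored once, with a $\delta_\ell$-approximate level-$\ell$ family. This holds for $\ell=0$. Since $\eta\le\delta_\ell\le B^{-C_2}$ for $\ell\le L$, Proposition 5.4 and the matching test give the inductive step. All parent sets are therefore correct, and all rates have error at most $\delta_{L+1}\le\varepsilon$.

By (4), we have $m\le C^{L+1}$ and $1/\eta\le\gamma^{-C^{L+1}}/\varepsilon$ for a suitable $C$. Substituting into Proposition 4.3 gives the bound on $T$.

For the running time, at most $n(d+1)^{L+1}$ nodes are stored. Each expansion evaluates $\eta^{-O(1)}$ probes, and the number of matching tests is quadratic in the number of nodes. Every stored probe uses the letters of only one visible node, so every evaluated probe has at most $(2q+2)^m$ words. Forming and evaluating it takes time $2^{O(m)}\Lambda T$. The bound follows after absorbing powers of $\log(1/\varepsilon)$ through the inequality $\log^k(1/\varepsilon)\le k!/\varepsilon$. ∎

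## 7 A Doubly Exponential Lower Bound

In this section, we show that the dependence on depth in Theorem 6.1 is necessary.

**Theorem 7.1.** *There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$, $\gamma\le2^{-16}$ and $n\ge1$. Consider networks with $n$ visible nodes and depth at most $L$ that satisfy Assumption 1 with $d=q=2$.*

1. *Any algorithm that recovers the graph of every such network with probability at least $2/3$ needs $T\ge\gamma^{-2^{L/4}}\log(2n)$.*
2. *For $\varepsilon\le\gamma$, any algorithm that outputs an $\varepsilon$-reconstruction of every such network with probability at least $2/3$ needs $T\ge\gamma^{-2^{L/4}}\varepsilon^{-2}\log(2n)$, even if it is given the graph.*

### 7.1 The Construction

Put $\theta=\sqrt\gamma$ and $k=\lfloor(L-1)/2\rfloor$, and assume $k\ge2$. A *chain* has a visible spin $v_0$ and hidden spins $a_j,b_j,v_j$ for $1\le j\le k$. All spins take values in $\{-1,1\}$ and start at $+1$. We use the same symbol for a spin and its value.

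Spin $u$ flips at rate $\frac12(1-x_u\psi_u(x))$, so $\mathcal Gx_u=-x_u+\psi_u$. With $f_j=2a_j+b_j$, set

$$\psi_{v_{j-1}}=\theta(f_j+3),\qquad\psi_{a_j}=\theta(1+v_jf_j),\qquad\psi_{b_j}=2\theta(1-v_jf_j).$$

The chain ends in one of three ways:

- The *plain* chain has $\psi_{v_k}=0$.
- The *extended* chain has one more spin $z$, with $\psi_z=0$ and $\psi_{v_k}=\theta(1+z)$.
- The *biased* chain has $\psi_{v_k}=6\varepsilon$.

Every spin has at most two parents and depth at most $2k+1\le L$. Since $|\psi_u|\le8\theta$, all rates lie in $[\gamma,1]$.

To check cycle separation, we compute the products of the two flip rates of $v_{j-1}$, $a_j$ and $b_j$. They are, respectively,

$$\frac{1-\theta^2(f_j+3)^2}4,\qquad\frac{(1-2\theta v_j)^2-\theta^2(1+b_jv_j)^2}4,\qquad\frac{(1+2\theta v_j)^2-4\theta^2(1-2a_jv_j)^2}4.$$

The first is $\theta^2$-separated because $f_j+3$ takes the values $0,2,4,6$. In the other two, parent configurations that differ at $v_j$ are separated by at least $2\theta-8\theta^2\ge\theta^2$. Those that differ only at the other parent are separated by $\theta^2$ and $8\theta^2$, respectively. In the extended chain, the two weights of $v_k$ differ by $\theta^2$. Thus Assumption 1 holds.

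For the analysis, we add an isolated spin $z$ with $\psi_z=0$ to the plain and biased chains. This does not change their visible laws. In all three chains, the $N=3k+1$ hidden spins form a Markov process on their own, since $v_0$ is not a parent of any spin.

### 7.2 Agreement of Low-Order Statistics

We assign *orders* to functions of the hidden spins. The functions $1,f_j,a_jb_j,a_j$ form a basis for functions of $(a_j,b_j)$. Give them orders $0$, $2^{j-1}$, $2\cdot2^{j-1}$ and $3\cdot2^{j-1}$. Give $v_j$ order $2^j$, and give $z$ order $2^k$.

Taking products over the groups $\{a_j,b_j\}$, $\{v_j\}$ and $\{z\}$ gives a basis for all functions of the hidden spins. The order of a product is the sum of the orders of its factors. Let $\mathcal O_i$ be the span of the basis functions of order at most $i$.

**Lemma 7.2.** *We have $\mathcal O_i\cdot\mathcal O_{i'}\subseteq\mathcal O_{i+i'}$. For $i<2^k$, the generators of the three chains agree on $\mathcal O_i$ and map it into itself.*

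*Proof.* It suffices to check the product rule within each group. We have $v_j^2=z^2=1$ and $f_j^2=5+4a_jb_j$. Any other two nonconstant basis functions of $(a_j,b_j)$ have total order at least $3\cdot2^{j-1}$, which is the largest order in that group.

For the plain chain, the identity $f_j(b_j-2a_j)=-3$ gives

$$\begin{aligned}
\mathcal Gf_j&=-f_j+4\theta,\\
\mathcal G(a_jb_j)&=-2a_jb_j+\theta f_j-3\theta v_j,\\
\mathcal Ga_j&=-a_j+\theta+\theta v_jf_j,\\
\mathcal Gv_j&=-v_j+\theta(f_{j+1}+3)\qquad(j<k).
\end{aligned}$$

Also $\mathcal Gv_k=-v_k$ and $\mathcal Gz=-z$. In no case does the order increase. For functions $g,h$ of disjoint sets of spins, $\mathcal G(gh)=h\,\mathcal Gg+g\,\mathcal Gh$. Combined with the product rule, this shows that $\mathcal G$ preserves every $\mathcal O_i$.

The three generators differ only in $\mathcal G_{v_k}$. When $i<2^k$, functions in $\mathcal O_i$ do not depend on $v_k$, so this term annihilates them. ∎

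### 7.3 Indistinguishability of Trajectories

**Proposition 7.3.** *Let $T\ge1$. Let $\mathbb P$ be the law of $v_0$ on $[0,T]$ in the plain chain, and let $\mathbb P'$ be its law in one of the other two chains. Then*

$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le4\chi T\,\gamma^{1.6^k/85},$$

*where $\chi=1$ for the extended chain and $\chi=\varepsilon^2/\gamma$ for the biased chain.*

*Proof.* Give each spin two independent Poisson clocks. At a *refresh* ring, of rate $1-8\theta$, the spin is set to a fair sign. At an *active* ring, of rate $8\theta$, it is set to a random sign with mean $\psi_u(x)/(8\theta)$, where $x$ is the configuration just before the ring. This gives the correct flip rates.

The chains differ only at active rings of $v_k$. A sign with mean $\xi$ has divergence at most $\xi^2$ from a fair sign, so each such ring contributes at most $\chi$.

*Regeneration.* Let $t_1<t_2<\cdots$ be the active rings of $v_0$, and put $t_0=0$. Call the value assigned at $t_j$ *reading $j$*, and call $(t_{j-1},t_j)$ *gap $j$*. A gap is *cut* if every hidden spin rings in it, and the last such ring of each hidden spin is a refresh. After a cut gap, the hidden state is uniform and independent of the earlier readings.

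The gap lengths, together with the hidden clocks inside the gaps, are i.i.d. A gap of length $t$ is cut with probability $p(t)=((1-8\theta)(1-e^{-t}))^N$. By Jensen's inequality, the overall probability of a cut is

$$p\ge\Big(\frac{1-8\theta}{1+8\theta}\Big)^N\ge(1-16\theta)^N.\tag{8}$$

Let $\mathcal S$ record the clocks and refresh values of $v_0$, and which gaps are cut. Its law is the same in all three chains. Given $\mathcal S$, the visible trajectory is a function of the readings up to time $T$. Split these readings into *blocks* at the cut gaps. The blocks are independent given $\mathcal S$. Hence $\mathrm{KL}(\mathbb P'\|\mathbb P)$ is at most the expected sum of their conditional divergences.

*Short blocks.* Let $\mathsf U$ be the kernel that resamples the hidden state uniformly. Given $\mathcal S$, the hidden transition kernel across a cut gap is $\mathsf U$. Across an uncut gap of length $t$, it is

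$$\frac{e^{t\mathcal G}-p(t)\mathsf U}{1-p(t)}.$$

By Lemma 7.2, for $i<2^k$ these kernels preserve $\mathcal O_i$, and their action on it is the same in all three chains.

Given the hidden state, a reading equals $o$ with probability $\frac12(1+o(f_1+3)/8)$. This function lies in $\mathcal O_1$. The probability of a block's readings is computed by starting from $\mathbf 1$, alternately multiplying by these functions and applying the kernels, and evaluating at the initial configuration. If the block has fewer than $2^k$ readings, the computation stays in $\mathcal O_{2^k-1}$. Such a block has the same law in all three chains and contributes zero.

*Long blocks.* Call the remaining blocks *long*. Let $n_j$ count the active rings of $v_k$ in gap $j$, so that $\mathbb En_j=1$. To bound the divergence of a long block, condition further on all ring times and apply the chain rule to the values assigned at the rings. This gives the bound $\chi\sum_j\mathbb E[n_j\mid\mathcal S]$, summed over the readings of the block. Therefore

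$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le\chi\sum_{j\ge1}\mathbb E\big[n_j\mathbf 1\{\text{reading }j\text{ is in a long block}\}\big].$$

Put $H=2^{k-1}-1$. If reading $j$ is in a long block, then one of the following holds:

- $j>H$, $t_{j-H-1}\le T$, and gaps $j-H,\dots,j-1$ are uncut;
- $t_{j-1}\le T$, and gaps $j+1,\dots,j+H$ are uncut.

In each case, the time condition, the uncut condition and $n_j$ involve disjoint sets of gaps, so they are independent. Since $\sum_{i\ge0}\Pr(t_i\le T)=1+8\theta T\le2T$, we get

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le4\chi T(1-p)^H.$$

*The final estimate.* Let $M=\lfloor\log_{16}(1/\theta)\rfloor-1$. Then $16\theta\le16^{-M}$. Since $\theta\le2^{-8}$, we also have $M\ge\frac13\log_{16}(1/\theta)\ge\frac1{17}\log(1/\gamma)$.

Mark the entries of an $N\times M$ array independently with probability $1/16$. If some row is fully marked, then every column contains a mark. Together with (8), this gives

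$$1-p\le1-(1-16^{-M})^N\le\big(1-(15/16)^N\big)^M\le\exp\big(-M(15/16)^N\big).$$

Finally, $H(15/16)^{3k+1}\ge1.6^k/5$ for $k\ge2$. Hence $(1-p)^H\le\gamma^{1.6^k/85}$. ∎

*Proof of Theorem 7.1.* Let network $0$ consist of $n$ independent plain chains. For $1\le i\le n$, obtain network $i$ by making chain $i$ extended for part 1, or biased for part 2. Let $\mathbb P_i$ be the law of the observations under network $i$, and let $\mathcal E_i$ be the event that the output is correct for that network.

These events are disjoint. In part 1, the altered chain gives its visible node an extra ancestor. In part 2, the parentless spin of the altered chain has rates $\frac12\pm3\varepsilon$ instead of $\frac12$.

Hence some $i\ge1$ has $\mathbb P_0(\mathcal E_i)\le1/(3n)$, while $\mathbb P_i(\mathcal E_i)\ge2/3$. By data processing,

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac23\log(2n)-\tfrac13\log3\ge\tfrac18\log(2n).$$

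Only chain $i$ contributes to this divergence. Proposition 7.3 therefore gives

$$\max\{T,1\}\ge\frac1{32\chi}\,\gamma^{-1.6^k/85}\log(2n).$$

Since $\sqrt{1.6}>2^{1/4}$, we have $1.6^k/85\ge2^{L/4}+2$ for all large $L$. The right side is then at least the claimed bound in each part. Both claimed bounds exceed $1$, so they apply to $T$. ∎

## A Auxiliary Tools

Both lemmas are classical, and we include their short proofs.

**Lemma A.1.** *For $r\ge1$ and $\rho>0$, there are points $t_0,\dots,t_r\in[0,\rho]$ and weights $g_j$ with $\sum_j|g_j|=2r^2/\rho$, such that $p'(0)=\sum_jg_jp(t_j)$ for every polynomial $p$ of degree at most $r$.*

*Proof.* Take $t_j=\frac\rho2(1-\cos(j\pi/r))$. Let $g_j$ be the derivative at $0$ of the $j$th Lagrange basis polynomial. Explicitly,

$$g_0=-\sum_{i\ge1}\frac1{t_i},\qquad g_j=\frac1{t_j}\prod_{i\ne0,j}\frac{t_i}{t_i-t_j}\quad(j\ge1),$$

so $g_j$ has sign $(-1)^{j+1}$. Apply the formula to $p(t)=T_r(1-2t/\rho)$, where $T_r$ is the Chebyshev polynomial. Since $p(t_j)=(-1)^j$, we get $\sum_j|g_j|=-p'(0)=2r^2/\rho$. ∎

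**Lemma A.2.** *Consider the Hamming graph on $\prod_w\Sigma_w$, where each $|\Sigma_w|\ge2$. From an unlabelled copy, one can recover in polynomial time the sets $\{z:z_w=e\}$, grouped by coordinate.*

*Proof.* Suppose adjacent vertices $c,c'$ differ at $w$. The vertices strictly closer to $c$ than to $c'$ are exactly those with $z_w=c_w$. Every required set arises from some ordered edge in this way. Two distinct such sets belong to the same coordinate exactly when they are disjoint. ∎

## B Cycle Separation of Boltzmann Machines

Let $x\in\{-1,1\}^U$, and define the local fields $\phi_u(x)=h_u+\sum_{w\in\mathrm{Pa}(u)}J_{uw}x_w$. Under Glauber dynamics, spin $u$ flips to $b$ at rate $1/(1+e^{-2b\phi_u(x)})$. Symmetric $J$ gives a Boltzmann machine, and general $J$ gives a kinetic Ising model. Assume that every spin has at most $d$ parents, depth at most $L$, and width $|h_u|+\sum_w|J_{uw}|\le\lambda$.

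**Corollary B.1.** *Suppose that for each $u$, every nontrivial combination of $h_u$ and $(J_{uw})_{w\in\mathrm{Pa}(u)}$ with coefficients in $\{-1,0,1\}$ has absolute value at least $\alpha$. Then Assumption 1 holds with $\gamma=\min\{\alpha^2,1/2\}e^{-4\lambda}$. Running Algorithm 2 with accuracy $\varepsilon\gamma/2$, where $\varepsilon\le1$, recovers $J$ and $h$ to error $\varepsilon$ with probability at least $1-\beta$, up to permutations and sign changes of hidden spins.*

*In particular, suppose the parameters at each node are independent and have densities bounded by $1/\varsigma$. Then, for fixed $d,L,\lambda$, the model is learned in time $\mathrm{poly}(n,1/\varsigma,1/\varepsilon,1/\beta)$ with probability at least $1-2\beta$.*

*Proof.* All rates lie in $[e^{-2\lambda}/2,1]$, and the cycle weight is $1/(4\cosh^2\phi_u)$. Let $\phi,\phi'$ be the fields at two distinct parent configurations. Both $(\phi+\phi')/2$ and $(\phi-\phi')/2$ are nontrivial combinations of the stated kind. Hence

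$$\left|\frac1{4\cosh^2\phi}-\frac1{4\cosh^2\phi'}\right|=\frac{|\sinh(\phi+\phi')\sinh(\phi-\phi')|}{4\cosh^2\phi\,\cosh^2\phi'}\ge\alpha^2e^{-4\lambda}.$$

Name the two states of each recovered hidden spin $\pm1$ arbitrarily. This choice amounts to a sign change. The identity

$$\phi_u(c)=\tfrac12\log\frac{Q_u(-1,1\mid c)}{Q_u(1,-1\mid c)}$$

gives each field value to error $\varepsilon$. The parameters $h_u$ and $J_{uw}$ are the averages over $c$ of $\phi_u(c)$ and $c_w\phi_u(c)$, so they have the same error.

For the last statement, each nontrivial combination lies in $(-\alpha,\alpha)$ with probability at most $2\alpha/\varsigma$. There are at most $3^{d+1}n(d+1)^L$ combinations. Taking $\alpha=\beta\varsigma/(2\cdot3^{d+1}n(d+1)^L)$ and applying Theorem 6.1 completes the proof. ∎
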